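# Near-Optimal Clustering of Second-Order Network Systems with Structure Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives two-sided a priori bounds for the reduction of second-order networks in the mass-weighted $\mathcal H_2$-norm. The dissimilarities inside the clusters of a partition bound from below the error of every model built on these clusters. When damping is proportional to mass, we attain this bound within an absolute constant, using one reduced vertex per cluster. A $k$-means algorithm then selects a clustering that is optimal up to a constant factor. For arbitrary positive definite damping, we compete with the best clustering by using $2+\varepsilon$ times as many clusters. The loss is then $O((\kappa/\varepsilon)^{3/2})$, where $\kappa$ is the spread of the damping-to-mass ratios. The couplings between clusters are recomputed and may be negative, but a change of coordinates turns each model into a network with nonnegative spring weights. On a path with $n$ vertices, the usual Galerkin aggregation can be worse by a factor of order $\sqrt n$ for every choice of clusters.

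## I. INTRODUCTION

Mechanical networks and linearized power grids are modeled by second-order equations whose stiffness matrix is a graph Laplacian. Cheng, Kawano and Scherpen [1] reduce such systems by merging vertices with similar transfer functions and projecting onto the clusters. Their main error result, [1, Theorem 5], expresses the $\mathcal H_2$ error through Gramians once the reduced model is known. It does not bound the error by the dissimilarities that guided the clustering, and it does not compare the result with the best possible one.

Upper bounds for clustered models are available for stable second-order networks [2] and for multi-agent systems [3], [4]. The bound in [4] uses dissimilarities, with a system-dependent factor. The use of $k$-means is motivated in [5] by a bound on subspace angles, and projection-dependent $\mathcal H_\infty$ bounds are given in [6]. These results do not provide an approximation ratio. The choice of the best clustering is listed as open in [7] and, for second-order networks, in [8].

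Other methods give up the aggregated coefficients. In [9], the edge weights of a first-order clustered model are optimized iteratively. In [8], [10], a system is reduced first and a graph is reconstructed afterwards. The second-order method of [8] assumes Rayleigh damping and certifies its error through a convex relaxation. Outside the network setting, [11] gives a gap-metric bound for collocated second-order systems. The bounds of [12] for the damped wave equation involve Ritz projection errors of the neglected modes.

This paper compares the error with two lower bounds, both computable from the Gramian of [1]. The number $\Delta(P)$ measures the dissimilarity inside the clusters of a partition $P$. The number $\delta_r$ is the distance of the response from the best $r$-dimensional subspace containing the consensus direction. Errors are mass-weighted, and $\kappa$ is the ratio of the extreme eigenvalues of $M^{-1}D$, where $M$ and $D$ are the mass and damping matrices. There are three contributions.

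First, if $D=\alpha M$, every clustering carries a model with error $\mathcal E$ such that
$$\Delta(P)\le\mathcal E\le1224\,\Delta(P).$$
The constant is independent of the graph, the masses, the inputs, the damping level and the number of clusters.

Second, every network considered in [1] has, for $0<\varepsilon\le1$ and each order $r$ with $(2+\varepsilon)q\le r\le n$, a Galerkin reduced network with error at most $32(\kappa/\varepsilon)^{3/2}\delta_q$. This model can be transferred to any partition with $r$ clusters. Some dependence on $\kappa$ is necessary.

Third, these bounds give approximation algorithms for cluster selection. For $D=\alpha M$ the ratio is an absolute constant, and a ratio arbitrarily close to one is NP-hard to achieve.

Our clustered models keep the aggregated masses and the output map of [1], but their couplings may be negative. In other coordinates they satisfy all structural conditions of [1], and vertices of a cluster still share one trajectory. We do not obtain both forms in the same coordinates.

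Section II states the problem. Section III proves the lower bounds and the realization results. Section IV contains the error analysis and the cluster selection. Section V gives two examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The $L_2$-norm of a matrix function is based on $\|\cdot\|_F$. We write $[X,Y]=XY-YX$, and $X^+$ is the pseudoinverse. Eigenvalues are listed in decreasing order. Projectors are real and orthogonal.

## II. PROBLEM FORMULATION

Consider
$$\Sigma:\quad M\ddot x+D\dot x+Lx=Fu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
under the conditions of [1].

**Assumption 1.** *$M=\operatorname{diag}(m_1,\dots,m_n)\succ0$, $D=D^T\succ0$, and $L$ is the Laplacian of a connected undirected graph with positive edge weights.*

Let $\eta(s)=(s^2M+sD+L)^{-1}F$, with rows $\eta_i$. The dissimilarities of [1] are $\mathcal D_{ij}=\|\eta_i-\eta_j\|_{\mathcal H_2}$. Let $\alpha$ and $\kappa\alpha$ be the smallest and largest eigenvalues of $M^{-1}D$. The damping is *uniform* if $\kappa=1$.

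A clustering $\{\mathcal C_1,\dots,\mathcal C_r\}$ is identified with its characteristic matrix $P\in\{0,1\}^{n\times r}$.

**Definition 1.** *A **reduced system** of order $r$ is*
$$\hat M\ddot z+\hat D\dot z+\hat Lz=\hat Fu,\qquad\hat x=Vz,\qquad z\in\mathbb R^r,\tag{2}$$
*where $\hat M,\hat D\succ0$ and $\hat L\succeq0$ are symmetric, $V$ is injective, and $V\ker\hat L=\operatorname{span}(\mathbf 1)$. It is in **network form** if $\hat M,\hat D,\hat L$ satisfy Assumption 1 and $V\mathbf 1=\mathbf 1$. It is in **cluster form** if $V=P$ and $\hat M=P^TMP$.*

It is a *Galerkin model* if $(\hat M,\hat D,\hat L,\hat F)=(V^TMV,V^TDV,V^TLV,V^TF)$. The model of [1] is the Galerkin model with $V=P$. For a model with transfer function $\hat\eta$, put
$$\mathcal E=\|M^{1/2}(\eta-\hat\eta)\|_{\mathcal H_2}.$$
For $M=I$ this is the error in [1]. In general, our approximation ratios hold in the unweighted norm after multiplication by $(\max m_i/\min m_i)^{1/2}$.

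**Problem 1.** *Find a clustering and a reduced system on its clusters whose error is within a guaranteed factor of the smallest possible error.*

We record an energy identity. With $p=M\dot x+Dx$, the free dynamics are $M\dot x=p-Dx$ and $\dot p=-Lx$. By [1, Theorem 1 and Remark 2], the impulse response converges exponentially to $(x_\infty,Dx_\infty)$, where $x_\infty=\mathbf 1\mathbf 1^TF/(\mathbf 1^TD\mathbf 1)$.

From now on, $\xi(t)=(x(t),p(t))$ denotes the *transient*, that is, the impulse response minus its limit. It starts at
$$(x_0,p_0)=(-x_\infty,\ F-Dx_\infty).$$
Its columns lie in the invariant subspace $\mathcal X=\{\mathbf 1^Tp=0\}$, on which the dynamics are asymptotically stable. Differentiating $\operatorname{tr}(x^TMx+p^TL^+p)$ gives
$$2\|D^{1/2}x\|_{L_2}^2=\operatorname{tr}(x_0^TMx_0+p_0^TL^+p_0).\tag{3}$$
The same identity holds for (2). The matrix $\mathcal P_{11}=\int_0^\infty xx^Tdt$ is the position block of the network controllability Gramian of [1].

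## III. CLUSTERING-BASED MODEL REDUCTION

Let $v=M^{1/2}\mathbf 1/\|M^{1/2}\mathbf 1\|$ and $\hat m_k=\sum_{i\in\mathcal C_k}m_i$. Define
$$\Delta(P)^2=\sum_{k=1}^r\frac1{2\hat m_k}\sum_{i,j\in\mathcal C_k}m_im_j\mathcal D_{ij}^2,\qquad
\delta_r=\min_\Pi\|(I-\Pi)M^{1/2}\eta\|_{\mathcal H_2},$$
where $\Pi$ ranges over the projectors of rank $r$ with $\Pi v=v$. Thus $\delta_r^2$ is the sum of all but the $r-1$ largest eigenvalues of
$$(I-vv^T)M^{1/2}\mathcal P_{11}M^{1/2}(I-vv^T).$$

The next statement is the usual relation between $k$-means and low-rank approximation [13].

**Proposition 1.** *Consider a linear model of any order with output $\hat x=Vz$, $V\in\mathbb R^{n\times r}$. If $\mathbf 1\in\operatorname{im}V$, then $\mathcal E\ge\delta_r$. If $V=P$, then $\mathcal E\ge\Delta(P)\ge\delta_r$.*

*Proof.* The projector $\Pi$ onto $\operatorname{im}M^{1/2}V$ satisfies $(I-\Pi)M^{1/2}\hat\eta=0$. Hence $\mathcal E\ge\|(I-\Pi)M^{1/2}\eta\|_{\mathcal H_2}\ge\delta_r$.

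For $V=P$, row $i$ of $(I-\Pi)M^{1/2}\eta$ is $\sqrt{m_i}$ times the deviation of $\eta_i$ from the weighted mean of its cluster. The pairwise formula for a variance gives
$$\|(I-\Pi)M^{1/2}\eta\|_{\mathcal H_2}=\Delta(P).\tag{4}$$
□

If $\mathbf 1^TF\ne0$, a finite error forces $\mathbf 1\in\operatorname{im}V$.

The following realization result is essentially [10, Theorem 12].

**Lemma 1.** *Every reduced system can be brought into network form by substituting $z=Tz'$ and multiplying its equation by $T^T$, with $T$ invertible.*

*Proof.* First make $\hat M=I$. Let $\ell_1\ge\dots\ge\ell_{r-1}>\ell_r=0$ be the eigenvalues of $\hat L$. Let $\Pi_a$ project onto the vectors with zero sum supported on $\{1,\dots,a\}$. These projectors are nested, and $a\Pi_a$ is the Laplacian of the complete graph on $\{1,\dots,a\}$. Hence
$$\sum_{a=1}^{r-1}(\ell_a-\ell_{a+1})\Pi_{a+1}$$
is the Laplacian of a connected graph and has the spectrum of $\hat L$. An orthogonal transformation takes $\hat L$ to this matrix. A scalar factor then gives $V\mathbf 1=\mathbf 1$. □

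This operation preserves $\hat\eta$, $\operatorname{im}V$, uniform damping and the Galerkin property.

Next, we move a reduced system onto prescribed clusters by a Procrustes rotation.

**Lemma 2.** *Suppose a reduced system of order $r$ has $\hat M=V^TMV$ and error $e<\infty$. For every clustering $P$ with $r$ clusters, there is a reduced system in cluster form with*
$$\mathcal E\le\sqrt2\,\Delta(P)+(1+\sqrt2)\,e.$$
*Its state equation is a coordinate transformation of the given one.*

*Proof.* Make $\hat M=I$. Then $U=M^{1/2}V$ and $W=M^{1/2}P(P^TMP)^{-1/2}$ have orthonormal columns. Take a polar decomposition $W^TU=O\Gamma$, with $O$ orthogonal and $0\preceq\Gamma\preceq I$. Then
$$(U-WO)^T(U-WO)=2(I-\Gamma)\preceq2(I-\Gamma^2)=2U^T(I-WW^T)U.\tag{5}$$
In particular, $U$ and $WO$ agree on $\ker\hat L$.

Replace the weighted output $Uz$ by $WOz$. By (5) and (4), the weighted transfer function changes by at most
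$$\sqrt2\,\|(I-WW^T)M^{1/2}\hat\eta\|_{\mathcal H_2}\le\sqrt2\,(\Delta(P)+e).$$
In the coordinates $(P^TMP)^{-1/2}Oz$, the new system is in cluster form. □

It remains to construct systems with $\hat M=V^TMV$ whose error is controlled by $\delta_r$.

## IV. ERROR ANALYSIS AND SELECTION OF NETWORK CLUSTERING

In Sections IV-A and IV-B, we use the coordinates $M^{1/2}x$ and rescale time. This multiplies $\mathcal E$ and $\delta_r$ by a common factor. We may therefore assume in the proofs that
$$M=I,\qquad I\preceq D\preceq\kappa I,\qquad\ker L=\operatorname{span}(v).$$

### A. Uniform Damping

Let $D=I$. An eigenvalue $\lambda>0$ of $L$ contributes the impulse response
$$g_\lambda(t)=e^{-t/2}\,\frac{\sin\nu t}{\nu},\qquad\nu=\sqrt{\lambda-1/4}.$$
Here $\nu$ is real, or imaginary with $|\nu|<1/2$, and values at $\nu=0$ are limits. Define
$$h(\lambda)=\frac1\pi\log\cosh\pi\nu,\qquad c(\lambda)=\frac{\sinh(\pi\nu/2)}{\nu\sqrt{2\cosh\pi\nu}}.$$
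Then $c>0$, and $h$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$.

For matrix functions on $\mathbb R$, let $\|\psi\|_w^2=\int e^{-|\tau|}\|\psi(\tau)\|_F^2\,d\tau$. The next lemma replaces all modes, overdamped or not, by pure oscillations.

**Lemma 3.** *For finitely many real matrices $R_a$ and numbers $\lambda_a>0$, let $y=\sum_aR_ag_{\lambda_a}$ and $\psi(\tau)=\sum_aR_a\,c(\lambda_a)e^{ih(\lambda_a)\tau}$. Then*
$$\tfrac12\|\psi\|_w^2\le\|y\|_{L_2}^2\le2\|\psi\|_w^2.$$

*Proof.* For $|\operatorname{Im}b|<1$ we have $\int_0^\infty\cos(bt)\operatorname{sech}t\,dt=\frac\pi2\operatorname{sech}\frac{\pi b}2$. For two numbers $\lambda,\lambda'>0$, this gives
$$\int_0^\infty\frac{\sin\nu t\,\sin\nu't}{\nu\nu'\cosh t}\,dt
=\frac{\pi\sinh(\pi\nu/2)\sinh(\pi\nu'/2)}{\nu\nu'(\cosh\pi\nu+\cosh\pi\nu')}
=c(\lambda)c(\lambda')\int_{\mathbb R}\frac{e^{i(h(\lambda)-h(\lambda'))\tau}}{\cosh\tau}\,d\tau.$$
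Therefore
$$\int_0^\infty e^t\|y\|_F^2\operatorname{sech}t\,dt=\int_{\mathbb R}\|\psi\|_F^2\operatorname{sech}\tau\,d\tau.$$
Apply $e^{-|t|}\le\operatorname{sech}t\le2e^{-|t|}$ to both sides. □

The Gramian $\rho$ of an oscillation $e^{iH\tau}B$ will satisfy
$$-\rho\preceq i[H,\rho]\preceq\rho.\tag{6}$$
Thus $H$ and $\rho$ almost commute in a relative sense. We use this to find directions of small amplitude that are nearly invariant under $H$. The viewpoint comes from Lin's theorem [14], and averaging a matrix to make it banded is a device used in [15].

**Lemma 4.** *Let $H$ and $\rho\succeq0$ be real symmetric and satisfy (6). Suppose $\rho$ has at least $2j$ eigenvalues in $[0,2\theta]$, where $\theta>0$. Then there is a projector $E$ of rank $j$ with*
$$\|(I-E)HE\|\le20,\qquad E\rho E\preceq18\theta I.$$

*Proof.* Put $G=6\theta(\rho+6\theta I)^{-1}$. Then $0\prec G\preceq I$, and $G$ has $2j$ eigenvalues that are at least $3/4$. By (6),
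$$\|[H,G]\|\le\max_{\mu\ge0}\frac{6\theta\mu}{(\mu+6\theta)^2}=\frac14.$$

Let $\ell=3\pi$. Let $\phi(b)=\sqrt{2/\ell}\cos(\pi b/\ell)$ for $|b|\le\ell/2$, and $\phi(b)=0$ otherwise. The squared modulus $\varphi$ of its unitary Fourier transform is an even probability density, the Bohman–Korovkin kernel. It satisfies $\int\tau^2\varphi=\int(\phi')^2=1/9$. Moreover, $\int e^{ib\tau}\varphi\,d\tau=(\phi*\phi)(b)$ vanishes for $|b|\ge\ell$. Define the real matrix
$$\tilde G=\int\varphi(\tau)\,e^{iH\tau}Ge^{-iH\tau}d\tau\succeq0.$$
Then $\|\tilde G-G\|\le\frac14\int|\tau|\varphi\le\frac1{12}$. So $\tilde G$ has $2j$ eigenvalues that are at least $2/3$.

Let $\chi_a$ be the spectral projector of $H$ for $[a\ell,(a+1)\ell)$, $a\in\mathbb Z$. Put $\chi=\sum_{a\text{ even}}\chi_a$ and $\chi'=I-\chi$. Since
$$\tilde G\preceq2(\chi\tilde G\chi+\chi'\tilde G\chi'),$$
one of these two compressions has $j$ eigenvalues that are at least $1/3$. Both are block diagonal with respect to the $\chi_a$, because $\chi_a\tilde G\chi_b=0$ for $|a-b|\ge2$.

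We can thus choose $j$ orthonormal eigenvectors of that compression, each in the range of a single $\chi_a$. They form a matrix $V_0$ with
$$V_0^TGV_0\succeq\left(\tfrac13-\tfrac1{12}\right)I=\tfrac14I,\qquad\|HV_0-V_0\Lambda\|\le\ell/2,$$
where the diagonal matrix $\Lambda$ lists the midpoints of the corresponding intervals.

Let $V_1=GV_0$, and let $E$ project onto its range. Then $\|V_1b\|\ge\|b\|/4$ for all $b$, and
$$\|HV_1-V_1\Lambda\|\le\tfrac14+\tfrac\ell2<5.$$
This proves the first inequality. For the second, let $y=V_1b$ be a unit vector, so that $\|b\|\le4$. Since $G\rho G=6\theta(G-G^2)$,
$$y^T\rho y=6\theta\,(y^TV_0b-1)\le18\theta.\qquad\square$$

**Proposition 2.** *Let $H=H^T$ and $B$ be real, and let $\psi(\tau)=e^{iH\tau}B$. Let $\gamma$ be the minimum of $\|(I-\Pi)\psi\|_w$ over projectors of rank at most $k$. There are a real matrix $U$ with at most $k$ orthonormal columns and a real matrix $\hat B$ such that*
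$$\|\psi-Ue^{i\hat H\tau}\hat B\|_w\le253\,\gamma,\qquad\hat H=U^THU.$$

*Proof.* The matrix $\rho=\int e^{-|\tau|}\psi\psi^*d\tau$ is real symmetric. Its eigenvalues $\mu_a$ satisfy $\gamma^2=\sum_{a>k}\mu_a$. Its range is $H$-invariant and contains $\operatorname{im}B$. Restricting to this range, we assume $\rho\succ0$. If the dimension is at most $k$, take $U=I$ and $\hat B=B$. Otherwise put $\theta=\mu_{k+1}>0$.

Integration by parts gives
$$i[H,\rho]=\int\operatorname{sign}(\tau)\,e^{-|\tau|}\psi\psi^*d\tau.$$
Hence (6) holds, and $i[H,\rho]=\rho^{1/2}Z\rho^{1/2}$ with $\|Z\|\le1$.

*Step 1: an error estimate.* Let $T$ be real with $\operatorname{im}T\subseteq\operatorname{im}U$, and take $\hat B=U^TTB$. The function $d=U^TT\psi-e^{i\hat H\tau}\hat B$ satisfies
$$d'=i\hat Hd-iU^T[H,T]\psi,\qquad d(0)=0.$$
The flow $e^{i\hat H\tau}$ is unitary. Young's convolution inequality on each half-line, with kernel $e^{-|\tau|/2}$, gives $\|d\|_w\le2\|U^T[H,T]\psi\|_w$. Therefore
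$$\|\psi-Ue^{i\hat H\tau}\hat B\|_w\le\|(I-T)\rho^{1/2}\|_F+2\|U^T[H,T]\rho^{1/2}\|_F.\tag{7}$$

*Step 2: a gradual cutoff.* For $\beta>0$ define
$$f(\mu)=\min\{1,\max\{0,\beta/\mu-1\}\},\qquad T_\beta=I-f(\rho),\qquad s_\beta=\sum_{\mu_a<\beta}\mu_a.$$
The range of $T_\beta$ is spanned by the eigenvectors with $\mu_a>\beta/2$. We claim that
$$\|(I-T_\beta)\rho^{1/2}\|_F^2\le s_\beta,\qquad\|[H,T_\beta]\rho^{1/2}\|_F^2\le8s_\beta.\tag{8}$$
The first inequality is immediate. For the second, work in an eigenbasis of $\rho$. If $\mu_a<\mu_b$, then
$$H_{ab}^2=\frac{|Z_{ab}|^2\mu_a\mu_b}{(\mu_b-\mu_a)^2},\qquad0\le f(\mu_a)-f(\mu_b)\le2\Big(1-\frac{\mu_a}{\mu_b}\Big).$$
The pair $\{a,b\}$ contributes
$$H_{ab}^2\big(f(\mu_a)-f(\mu_b)\big)^2(\mu_a+\mu_b)\le8|Z_{ab}|^2\mu_a.$$
It contributes nothing unless $\mu_a<\beta$. Since $\sum_b|Z_{ab}|^2\le1$, (8) follows.

*Step 3: the exact rank.* Write $\operatorname{rank}T_\theta=k+j$. Then $j\theta\le2\gamma^2$. Let $J$ be the number of eigenvalues of $\rho$ in $(\theta/2,2\theta)$. This count includes $\mu_{k+1},\dots,\mu_{k+j}$.

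Suppose first that $J<2j$. Then $s_{2\theta}\le\gamma^2+2\theta j\le5\gamma^2$, and $T_{2\theta}$ has rank at most $k$. With $T=T_{2\theta}$, estimates (7) and (8) give an error of at most $7\sqrt5\,\gamma$.

Suppose now that $J\ge2j$. The space $\operatorname{im}T_\theta$ is $\rho$-invariant, so the compressions of $H$ and $\rho$ to it satisfy (6). Apply Lemma 4 to these compressions and extend $E$ by zero. Let the $k$ columns of $U$ be an orthonormal basis of the complement of $\operatorname{im}E$ in $\operatorname{im}T_\theta$. Put $T=(I-E)T_\theta$. Then
$$I-T=(I-T_\theta)+ET_\theta,\qquad U^T[H,T]=U^T[H,T_\theta]-(U^THE)\,ET_\theta.$$
We have $s_\theta\le\gamma^2$, $\|U^THE\|\le20$, and
$$\|ET_\theta\rho^{1/2}\|_F^2\le\operatorname{tr}(E\rho E)\le18\theta j\le36\gamma^2.$$
By (7) and (8), the error is at most $(1+6)\gamma+2(\sqrt8+120)\gamma\le253\gamma$. □

**Theorem 1.** *Let Assumption 1 hold with $D=\alpha M$. For every $1\le r\le n$, there is a reduced system of order $r$ in network form with $\hat M=V^TMV$, $\hat D=\alpha\hat M$ and*
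$$\delta_r\le\mathcal E\le506\,\delta_r.$$

*Proof.* The component along $v$ decouples, and we retain it exactly. On $v^\perp$, set $H=h(L)$ and $B=c(L)(I-vv^T)F$. Apply Proposition 2 with $k=r-1$. Lemma 3 gives $\gamma\le\sqrt2\,\delta_r$.

For the remaining reduced coordinates, take the output matrix $U$ and
$$\hat M=\hat D=I,\qquad\hat L=h^{-1}(\hat H)\succ0,\qquad\hat F=c(\hat L)^{-1}\hat B.$$
Apply Lemma 3 to the difference of the two modal expansions. It yields
$$\mathcal E\le\sqrt2\,\|\psi-Ue^{i\hat H\tau}\hat B\|_w\le506\,\delta_r.$$
If $U$ has fewer than $r-1$ columns, add unforced modes with orthonormal output directions. Lemma 1 and Proposition 1 finish the proof. □

### B. General Damping

For general $D$, we approximate the transient by few exponentials and then use them to select a Galerkin subspace. The transient is $\xi(t)=e^{At}B$, with
$$A=\begin{bmatrix}-D&I\\-L&0\end{bmatrix},\qquad B=\begin{bmatrix}x_0\\p_0\end{bmatrix}.$$

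An *exponential space of order $k$* is the span $\mathcal R\subset L_2(0,\infty;\mathbb R^m)$ of the columns of $Ce^{\Lambda t}$, where $C\in\mathbb R^{m\times k}$ and $\Lambda\in\mathbb R^{k\times k}$ is Hurwitz. For a function $y$ with $m$ columns, $y_{\mathcal R}$ is obtained by projecting each row onto $\mathcal R$.

The following tool is a finite-dimensional form of the generalized Adamjan–Arov–Krein theorem of Treil and Volberg [16]. We claim no novelty for it and include a proof for completeness.

**Lemma 5.** *Let $A_0$ be Hurwitz with $A_0+A_0^T\preceq0$. Put $y=e^{A_0t}B_0$ and $X=\int_0^\infty yy^Tdt$. Suppose $\theta>0$ is not an eigenvalue of $X$, and exactly $k$ eigenvalues exceed $\theta$. Then some exponential space of order $k$ satisfies*
$$\int_0^\infty(y-y_{\mathcal R})(y-y_{\mathcal R})^Tdt\preceq\theta I.$$

*Proof.* For $k=0$ there is nothing to prove. Put $Z=X-\theta I$ and $A_c=A_0+B_0B_0^TZ^{-1}$. Then
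$$A_cZ+ZA_c^T=B_0B_0^T-\theta(A_0+A_0^T)\succeq B_0B_0^T.\tag{9}$$
If $A_c^Tb=i\omega b$ with $\omega$ real, then (9) gives $B_0^Tb=0$. Hence $A_0^Tb=i\omega b$, and $b=0$. So $A_c$ has no imaginary eigenvalue.

By (9), the quadratic form $Z^{-1}$ is nondecreasing along the flow of $A_c$. It is therefore nonnegative on the unstable subspace and nonpositive on the stable one. Thus the unstable subspace has dimension $k$.

Let $Y$ be a real basis of it. Write $A_cY=-Y\Lambda$ and $C=B_0^TZ^{-1}Y$. Then
$$A_0Y+Y\Lambda+B_0C=0,\qquad Y=\int_0^\infty y\,Ce^{\Lambda t}dt.$$
The pair $(C,\Lambda)$ is observable, since an unobservable eigenvector would give an unstable eigenvalue of $A_0$. Hence $\Gamma=\int_0^\infty e^{\Lambda^Tt}C^TCe^{\Lambda t}dt\succ0$.

By (9), the matrix $N=Y^TZ^{-1}Y$ satisfies $\Lambda^TN+N\Lambda\preceq-C^TC$. So $N\succeq\Gamma$, and the residual Gramian is
$$X-Y\Gamma^{-1}Y^T\preceq X-YN^{-1}Y^T.$$
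The matrix $\begin{bmatrix}Z&Y\\Y^T&N\end{bmatrix}$ has exactly $k$ positive eigenvalues, because its Schur complement with respect to $Z$ vanishes. The block $N\succ0$ accounts for all of them. Hence $Z-YN^{-1}Y^T\preceq0$, which proves the claim. □

To apply this lemma, we must control the full state using information about positions alone. The estimate must also be independent of $L$.

**Lemma 6.** *Let $0<\varepsilon\le1$, $q\ge1$, $(2+\varepsilon)q\le r\le n$ and $\delta_q>0$. There is an exponential space of order at most $r-1$ with*
$$\|x-x_{\mathcal R}\|_{L_2}\le16\,\kappa\,\varepsilon^{-3/2}\delta_q.$$

*Proof.* Let $\Pi$ attain $\delta_q$, so that $\|(I-\Pi)x\|_{L_2}=\delta_q$.

*Step 1: from positions to the state.* Put
$$\sigma=2\kappa/\varepsilon,\qquad K=L+\sigma D+\sigma^2I,\qquad\tilde D=D+2\sigma I.$$
Use the coordinates $\zeta=(x,K^{-1/2}(p+\sigma x))$. Direct differentiation shows that
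$$e^{-\sigma\tau}\zeta(t+\tau)=e^{\tilde A\tau}\zeta(t),\qquad\tilde A=\begin{bmatrix}-\tilde D&K^{1/2}\\-K^{1/2}&0\end{bmatrix}.$$
For $Q\succeq0$ define
$$\mathcal O(Q)=2(2\sigma+\kappa)\int_0^\infty e^{\tilde A^T\tau}\operatorname{diag}(Q,0)\,e^{\tilde A\tau}d\tau.$$
The matrix $\tilde A$ is Hurwitz and $\tilde A+\tilde A^T=-2\operatorname{diag}(\tilde D,0)$. Hence $\mathcal O(\tilde D)=(2\sigma+\kappa)I$. Since $\tilde D\preceq(2\sigma+\kappa)I$, we obtain $\mathcal O(I)\succeq I$.

For a unit vector $b$, we have $e^{\tilde A^T\tau}(b,0)=(\dot y,K^{1/2}y)$, where
$$\ddot y+\tilde D\dot y+Ky=0,\qquad y(0)=0,\quad\dot y(0)=b.$$
Multiplying by $y^T$ and by $\dot y^T$ and integrating gives
$$\int y^TKy=\int\|\dot y\|^2,\qquad\int\dot y^T\tilde D\dot y=\tfrac12.\tag{10}$$
Thus $\int\|e^{\tilde A^T\tau}(b,0)\|^2d\tau<1/(2\sigma)$. Summing over an orthonormal basis of $\operatorname{im}\Pi$ yields
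$$\operatorname{tr}\mathcal O(\Pi)<(2+\varepsilon/2)\,q.$$

For $\Omega=\int_0^\infty\zeta\zeta^Tdt$, we also have
$$\operatorname{tr}\big(\mathcal O(I-\Pi)\Omega\big)=2(2\sigma+\kappa)\iint e^{-2\sigma\tau}\|(I-\Pi)x(t+\tau)\|_F^2\,dt\,d\tau\le\tfrac52\delta_q^2.$$
Take the trace of $I\preceq\mathcal O(\Pi)+\mathcal O(I-\Pi)$ over the $r$ leading eigenvectors of $\Omega$. If $\lambda_r(\Omega)>0$, this gives
$$r<(2+\varepsilon/2)\,q+\frac{5\delta_q^2}{2\lambda_r(\Omega)}.$$
In all cases,
$$\lambda_r(\Omega)<\frac{5\delta_q^2}{\varepsilon q}.\tag{11}$$

*Step 2: a dissipative norm.* The matrix
$$S=\begin{bmatrix}I&\frac12I\\\frac12I&L+\frac12D\end{bmatrix}$$
satisfies $AS+SA^T=\operatorname{diag}(I-2D,-L)\preceq0$. Its Schur complement $R=L+\frac12D-\frac14I$ satisfies $R\succeq L+\frac14D$. So $S\succ0$, and $A$ is dissipative for the norm
$$|(x,p)|_*^2=(x,p)^TS^{-1}(x,p)=\|x\|^2+\|R^{-1/2}(p-\tfrac12x)\|^2.$$
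We have $R\succeq\frac14I$ and $K\preceq(2\sigma+1)^2R$. Writing $p-\frac12x=(p+\sigma x)-(\sigma+\frac12)x$, we obtain
$$\|x\|^2\le|(x,p)|_*^2\le\big(1+2(2\sigma+1)^2\big)\|\zeta\|^2\le51\kappa^2\varepsilon^{-2}\|\zeta\|^2.\tag{12}$$

*Step 3: approximation.* Choose coordinates on $\mathcal X$ that are orthonormal for $|\cdot|_*$. By (11), (12) and the min-max principle, the $r$th eigenvalue of the Gramian of $\xi$ is strictly below
$$\theta_0=\frac{255\kappa^2\delta_q^2}{\varepsilon^3q}.$$
Apply Lemma 5 with $\theta$ slightly below $\theta_0$. The resulting space has order at most $r-1$. By the first inequality in (12), the Gramian of $x-x_{\mathcal R}$ is at most $\theta_0I$. Therefore
$$\|x-x_{\mathcal R}\|_{L_2}^2\le q\theta_0+\|(I-\Pi)x\|_{L_2}^2\le256\,\kappa^2\varepsilon^{-3}\delta_q^2.\qquad\square$$

The next proof uses the interpolation property of rational Krylov projections. For Lyapunov equations, related comparisons with the ADI iteration appear in [17], [18].

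**Theorem 2.** *Let Assumption 1 hold, and let $0<\varepsilon\le1$, $q\ge1$ and $(2+\varepsilon)q\le r\le n$. There is a Galerkin model of order $r$ in network form with*
$$\mathcal E\le32\,(\kappa/\varepsilon)^{3/2}\,\delta_q.$$

*Proof.* If $\delta_q=0$, Galerkin projection onto any space containing the optimal subspace is exact. Otherwise take $(C,\Lambda)$ from Lemma 6, and put
$$Y=\begin{bmatrix}Y_x\\Y_p\end{bmatrix}=\int_0^\infty\xi\,Ce^{\Lambda t}dt,\qquad\text{so that}\qquad AY+Y\Lambda+BC=0.$$
Let $U$ have $r$ orthonormal columns whose span contains $v$ and $\operatorname{im}Y_x$. Consider the Galerkin model with $V=U$. Its output has the same limit $x_\infty$ as the full response, and its transient starts at $(U^Tx_0,U^Tp_0)$. Denote its output transient by $\hat x$.

Since $UU^TY_x=Y_x$, the pair $(U^TY_x,U^TY_p)$ solves the corresponding reduced Sylvester equation. This equation has a unique solution, because the reduced state matrix is semistable and $\Lambda$ is Hurwitz. Hence $\int_0^\infty\hat x\,Ce^{\Lambda t}dt=Y_x$, that is,
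$$\hat x_{\mathcal R}=x_{\mathcal R}.$$

For each column $b$ of $p_0$,
$$b^TU\hat L^+U^Tb=\max_{y\in\operatorname{im}U}(2b^Ty-y^TLy)\le b^TL^+b.$$
So (3) gives $\|D^{1/2}\hat x\|_{L_2}\le\|D^{1/2}x\|_{L_2}$. The two functions have the same projection onto $\mathcal R$, and Pythagoras' theorem yields
$$\|D^{1/2}(\hat x-x_{\mathcal R})\|_{L_2}\le\|D^{1/2}(x-x_{\mathcal R})\|_{L_2}.$$
Consequently,
$$\mathcal E\le\|D^{1/2}(x-\hat x)\|_{L_2}\le2\sqrt\kappa\,\|x-x_{\mathcal R}\|_{L_2}.$$
Apply Lemmas 6 and 1. □

Theorem 2 solves Problem 1 of [1] in its original projection form, with an a priori guarantee.

### C. Cluster Selection

We can now state the main result.

**Theorem 3.** *Let Assumption 1 hold, and let $P$ be any clustering with $r$ clusters.*

1) *If $D=\alpha M$, there is a reduced system in cluster form, with $\hat D=\alpha\hat M$, such that*
$$\Delta(P)\le\mathcal E\le\sqrt2\,\Delta(P)+1222\,\delta_r\le1224\,\Delta(P).$$

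2) *For general $D$, let $0<\varepsilon\le1$ and $q\ge1$ satisfy $(2+\varepsilon)q\le r$. There is a reduced system in cluster form such that*
$$\Delta(P)\le\mathcal E\le\sqrt2\,\Delta(P)+77.3\,(\kappa/\varepsilon)^{3/2}\delta_q.$$

*In both cases, the same transfer function has a realization of order $r$ in network form with $\operatorname{im}V=\operatorname{im}P$.*

*Proof.* Apply Lemma 2 to the systems of Theorems 1 and 2. Then use Proposition 1 and Lemma 1. □

The rows of $\mathcal P_{11}^{1/2}$ are points with mutual distances $\mathcal D_{ij}$. The number $\Delta(P)^2$ is their $k$-means cost with weights $m_i$. Polynomial-time algorithms approximate the minimum of this cost within an absolute constant $\varrho$; see, e.g., [19]. This leads to the following procedure.

**Algorithm 1.** Given $\Sigma$ and a target number $q$ of clusters:

1. Compute $\mathcal P_{11}$ as in [1].
2. Compute a $\varrho$-approximate weighted $k$-means clustering with $q$ clusters.
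3. If $\kappa=1$, set $r=q$. Otherwise, split clusters arbitrarily until there are $r=\lceil(2+\varepsilon)q\rceil$ of them, assuming $0<\varepsilon\le1$ and $r\le n$.
4. Construct the system of Theorem 1 or 2, and apply Lemma 2.

Steps 1 and 4 need a bounded number of linear matrix equations, matrix decompositions and elementary matrix functions of size $O(n)$. We regard these operations as exact.

Let $\mathrm{OPT}_q$ be the infimum of $\mathcal E$ over all partitions into $q$ clusters and all linear models whose output is constant on each cluster. This class contains the model of [1] for every clustering, and every reweighting of it.

**Corollary 1.** *Algorithm 1 achieves $\mathcal E\le1224\sqrt\varrho\,\mathrm{OPT}_q$ with $q$ clusters if $\kappa=1$. In general, it achieves $\mathcal E\le79\sqrt\varrho\,(\kappa/\varepsilon)^{3/2}\,\mathrm{OPT}_q$ with $\lceil(2+\varepsilon)q\rceil$ clusters whenever this number is used in Step 3.*

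*Proof.* Proposition 1 gives $\delta_q\le\min\Delta\le\mathrm{OPT}_q$, where the minimum is over partitions into $q$ clusters. Splitting clusters does not increase $\Delta$. Apply Theorem 3. □

**Proposition 3.** *There is a constant $c>1$ such that approximating $\mathrm{OPT}_q$ within the factor $c$ is NP-hard, even for $M=D=I$.*

*Proof.* Let the rows of $F$ be arbitrary data points, translated to have mean zero, and let $L=I-\mathbf 1\mathbf 1^T/n$. Then $\eta=F/(s^2+s+1)$, so $\Delta(P)^2$ is half the $k$-means cost of the data. Every space $\operatorname{im}P$ is $L$-invariant, so the Galerkin model has error exactly $\Delta(P)$. Thus $2\,\mathrm{OPT}_q^2$ is the optimal Euclidean $k$-means cost. By [20], this cost is NP-hard to approximate within some constant greater than one. □

## V. PATH NETWORK EXAMPLES

In both examples, $L$ is the Laplacian of the path with $n$ vertices and unit weights, and $D=I$.

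**Example 1** (Galerkin aggregation does not satisfy Theorem 3). Let $n$ be even, $M=I$, $F=\mathbf e_1-\mathbf e_n$ and $r=n/2$. By (3), $2\|\eta\|_{\mathcal H_2}^2$ is the effective resistance between the endpoints, which is $n-1$.

For any clustering, the quotient graph is connected and has weights at least one. Its effective resistances are at most $r-1$. By (3), the model of [1] therefore has $2\|\hat\eta\|_{\mathcal H_2}^2\le r-1$. Hence, for every clustering, its error satisfies
$$\mathcal E\ge\frac{\sqrt{n-1}-\sqrt{n/2-1}}{\sqrt2}>\frac{\sqrt n}5.$$

Now let $P$ group consecutive vertices in pairs. The calculation in (10) gives
$$\Delta(P)^2\le\tfrac12\int_0^\infty x^TLx\,dt=\tfrac14\|F\|^2=\tfrac12.$$
The model of Theorem 3 thus has an error bounded independently of $n$. No improvement of cluster selection alone can achieve this.

**Example 2** (The dependence on $\kappa$ is necessary). Fix $n$, and let $F=\mathbf e_1$ and $M=\operatorname{diag}(1,1/\kappa,\dots,1/\kappa)$. By (3), the dissimilarities stay bounded as $\kappa\to\infty$. Equation (4) for a single cluster then gives $\delta_1=O(\kappa^{-1/2})$.

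In the open right half-plane, $\eta_1$ converges pointwise to
$$\mathbf e_1^T(s^2\mathbf e_1\mathbf e_1^T+sI+L)^{-1}\mathbf e_1.$$
This is a ratio of consecutive tridiagonal determinants. They are coprime by the three-term recurrence, so the limit has degree $n+1$.

Let $2r\le n$, and suppose that reduced systems of order $r$ had errors tending to zero along a sequence $\kappa\to\infty$. Their first rows would converge pointwise to the same limit. These rows have degree at most $2r$. So would the limit, since their Loewner matrices have rank at most $2r$. This is a contradiction.

Hence $\mathcal E/\delta_1\to\infty$. No fixed increase of the order can make the constant in Theorem 2 independent of $\kappa$.

## VI. CONCLUSION

For uniformly damped second-order networks, the dissimilarities inside the clusters determine the best attainable mass-weighted $\mathcal H_2$ error up to an absolute constant. Cluster selection then reduces to $k$-means. For general damping, a corresponding guarantee holds with $2+\varepsilon$ times as many clusters and a factor depending only on $\kappa/\varepsilon$. The numerical constants have not been optimized.

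Two questions remain open. We do not know whether the extra clusters are needed for nonuniform damping. We also do not know whether the same bounds can be achieved with nonnegative spring weights in the cluster coordinates themselves.
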